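# Two data uploads are necessary and sufficient for universal expectation value sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation value samplers generate continuous data by uploading random angles into a quantum circuit and returning expectation values. The known universal samplers upload each angle more and more often as the accuracy increases. We ask how many uploads are really needed. For independent uniform angles and bounded observables, the answer is exactly two. Circuits with two encoding layers and single-qubit Pauli observables approximate every distribution on $[-1,1]^M$ to Wasserstein error $\epsilon$, using $\mathrm{poly}(M/\epsilon)$ angles and qubits. The uploads must come one after the other. If each angle is uploaded $r$ times simultaneously and the observable has norm at most $R$, the optimal univariate error is $\Theta\big(1/(r\sqrt{1+\log R})\big)$, however many angles and qubits are available. One upload therefore requires norm $e^{\Theta(1/\epsilon^2)}$, whereas two require norm one.

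## I. Introduction

An expectation value sampler feeds classical randomness into a parameterized quantum circuit and outputs the expectation values of fixed observables [1]. Barthe, Grossi, Vallecorsa, Tura and Dunjko proved that these models are universal, and related the number of qubits to the norm of the observables [2]. Later work made the observables tunable [3].

A third resource is left unbounded in these results: the number of times each random input enters the circuit. This is inherited from function approximation [4–6]. With $r$ fixed-frequency uploads, the output has degree at most $r$ in each input, so approximating every function forces $r\to\infty$. The available frequencies are the same for parallel and sequential uploads [5].

A generative model, however, only has to match a distribution, and it may use as many random inputs as it likes. This raises a question with no counterpart in supervised learning: *can fresh randomness replace re-uploading, and if so, how many uploads of each input are still needed?*

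We know of no earlier answer. Re-uploading the noise was observed numerically to help a discrete quantum generator [7]. Gate teleportation converts re-uploading circuits into circuits with one encoding stage, at the cost of a larger norm or higher frequencies [8]. Classical generators need a large Lipschitz constant to separate modes [9, 10]. That obstruction disappears here as the number $K$ of inputs grows, because one upload already gives $\cos(x_1+\dots+x_K)$, whose Lipschitz constant is $\sqrt K$.

Section II defines the encoding schemes. Section III proves that two encoding layers are universal. Section IV gives the necessary conditions, and Section V examines how they depend on the input distribution. The proofs are in the appendices.

## II. Background and Definitions

### A. Definition of expectation value sampling

An *upload* of $x_k$ is the gate $D(x_k)=\mathrm{diag}(1,e^{ix_k})$, which equals $R_z(x_k)$ up to a global phase. All other gates are arbitrary unitaries independent of $x$. Unless stated otherwise, the inputs $X_1,\dots,X_K$ are independent and uniform on $[0,2\pi)$. This is the integer-spectrum setting of [2, Sec. V].

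**Definition 1 (Sampler).** A sampler consists of a circuit preparing $|\psi(x)\rangle=U(x)|0\rangle$ and observables $O_1,\dots,O_M$. It outputs $f(X)$, where
$$f_m(x)=\langle\psi(x)|O_m|\psi(x)\rangle .$$
Its *norm* is $\max_m\|O_m\|$. Its *error* on a target $\nu$ is the Euclidean Wasserstein distance $W_1$ between the law of $f(X)$ and $\nu$.

### B. Definition of the encoding schemes

**Definition 2.** A sampler

1. has *$r$ uploads* if each $x_k$ is uploaded at most $r$ times, in any order;
2. has *$r$ layers* if $U(x)=V_rS(x)\cdots V_1S(x)V_0$, where $S(x)$ uploads each $x_k$ once on its own qubit and leaves the other qubits alone;
3. is *read-once of width $r$* if $U(x)=V_Ke^{ix_KH_K}\cdots V_1e^{ix_1H_1}V_0$, where each $H_k$ is Hermitian with spectrum in $\{0,\dots,r\}$.

The third class contains all circuits in which each input is uploaded on $r$ qubits simultaneously. After relabelling the inputs, every one-upload sampler is read-once of width one. In all three classes, $f$ is a trigonometric polynomial of degree at most $r$ in each variable.

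### C. Definition of universality

A family of samplers is *universal* if it reaches arbitrarily small error on every distribution on $[-1,1]^M$. Our lower bounds use a single target, the *coin*, which is uniform on $\{-1,1\}$. They extend to densities by approximation, and to $M>1$ by taking a marginal.

**Note:** Measuring $|+\rangle$ does not produce a coin, because an expectation value averages out measurement randomness. The circuit has to compute a balanced, nearly deterministic function of its inputs.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## III. Two-Layer Circuits as Universal Generators

### A. Universality of the two-layer circuit

**Theorem 1.** For every distribution $\nu$ on $[-1,1]^M$ and every $0<\epsilon<1$, there is a two-layer sampler with observables $Z_1,\dots,Z_M$ and error at most $\epsilon$. It uses $O(K)$ qubits, where
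$$K=O(\epsilon^{-6})\ \text{ for } M=1,\qquad K=O\big(M^{10}\epsilon^{-6}\log^7(2M/\epsilon)\big)\ \text{ in general}.$$
Only the last unitary $V_2$ depends on $\nu$.

Two uploads say little about any one angle. The circuit instead estimates $\sum_k\cos X_k$ to accuracy $O(K^{1/3})$, far below the $\sqrt K$ fluctuations of this sum. The next two lemmas, proven in Appendix A, turn such an estimate into a sampler.

**Lemma 1.** Let $K\ge4$ and $J\ge2$. Let $\xi_1,\dots,\xi_K$ be independent copies of $\xi$, and let $g(\xi)\in[-1,1]$ have a density in $L^{4/3}$. Suppose that unit vectors $a_0(\xi),\dots,a_{J-1}(\xi)$ satisfy
$$\mathbb E\,\big\|e^{-ig(\xi)/K}a_{j+1}(\xi)-a_j(\xi)\big\|^2\le\beta^2/K^2 \qquad (0\le j\le J-2).\tag{1}$$
Then there are amplitudes $\chi_j$, and a function $u(\xi_1,\dots,\xi_K)$ that is uniformly distributed on $[0,1]$, with the following property. A projective measurement of the first register of
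$$\sum_j\chi_j|j\rangle\otimes a_j(\xi_1)\otimes\dots\otimes a_j(\xi_K)\tag{2}$$
returns a number $\hat u$ with
$$\mathbb E|\hat u-u|\le\eta:=C\big(\sqrt K/J+\beta\big).$$
The constant depends only on the law of $g(\xi)$.

**Lemma 2.** Following the state (2) by a fixed unitary and a Pauli $Z$ observable generates any distribution on $[-1,1]$ with error at most $4\eta$. With $Mb$ copies on independent inputs and the observables $Z_1,\dots,Z_M$, any distribution on $[-1,1]^M$ is generated with error at most $\sqrt M\,(2^{-b}+4Mb\,\eta)$.

Ideally, $a_j$ would be the pure phase $e^{ip\cos x}$ with $p=j/K$. This has infinite degree, and its first-order truncation has a modulus that depends on $x$. We repair the modulus with a second amplitude:
$$\tilde a_p(x)=(1+ip\cos x)\,|0\rangle+\Big(\lambda e^{ix}-\frac{p^2}{4\lambda}e^{-ix}\Big)|1\rangle .\tag{3}$$
The two $\cos2x$ terms in $\|\tilde a_p(x)\|^2$ cancel, so the normalized state can be prepared with two uploads. When $p\ll\lambda\ll1$, the second amplitude is small and nearly independent of $p$, so it barely decoheres the register. Appendix B completes the proof.

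**Note:** The construction uses three known tools: sine-window phase estimation [11], the factorization behind quantum signal processing [12, 13], and rounding with a random offset, as in [14]. Sensor networks also estimate functions of many phases [15], but they first locate each phase through many uses. Here each phase is used only twice.

### B. Universality with fewer inputs

More layers improve the dependence on $K$. The next bound, also proven in Appendix B, will turn out to be optimal.

**Theorem 2.** Let $K\ge4$ and $r\ge12\log_2K$. Every distribution on $[-1,1]$ is generated with error at most $C/(r\sqrt K)$ by an $r$-layer sampler with $K$ inputs and a Pauli observable.

## IV. Necessary conditions for universality

### A. Dimension of the input

**Theorem 3.** Every sampler with $K$ inputs and $r$ uploads has error at least $c/(r\sqrt K)$ on the coin, whatever its norm.

The proof is in Appendix C. Polynomially many inputs are therefore unavoidable in Theorem 1, and Theorem 2 is tight.

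### B. Read-once circuits

For read-once circuits, the logarithm of the norm takes the place of $K$.

**Theorem 4.** Let $r\ge1$ and $R\ge1$, and consider read-once samplers of width $r$ and norm at most $R$, with any number of inputs and qubits.

1. Every such sampler has error at least $\dfrac{c}{r\sqrt{1+\log R}}$ on the coin.
2. Every distribution on $[-1,1]$ is generated by such a sampler with error at most $\dfrac{C}{r\sqrt{1+\log R}}$.

The two parts are proven in Appendices D and E. For the lower bound, we use the Doob martingale of the output to build a direction $v(x)$ that moves probability from one mode to the other. In a read-once circuit, the state keeps a controlled norm along the *complex* line $x+\zeta v(x)$. This limits how fast the output can cross between the modes, so some probability must remain between them. The use of martingales for such isoperimetric statements follows [16].

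**Corollary 1.** For every fixed bound $R\ge1$ on the norm, the least number of uploads that gives a universal family is two. No fixed number of simultaneous uploads gives a universal family.

The table summarizes the optimal worst-case error for $M=1$.

| Encoding | Inputs | Norm | Error |
|---|---|---|---|
| Read-once, width $r$ | unlimited | $R$ | $\Theta\big(1/(r\sqrt{1+\log R})\big)$ |
| Two layers | $K$ | $1$ | $O(K^{-1/6})$ and $\Omega(K^{-1/2})$ |
| $r\ge12\log_2K$ layers | $K\ge4$ | $1$ | $\Theta\big(1/(r\sqrt K)\big)$ |

### C. Observable norm and number of measurements

A large norm need not mean a large variance in the states that actually occur. Here it does.

**Corollary 2.** For sufficiently small $\epsilon$, a one-upload sampler with error at most $\epsilon$ on the coin has mean single-shot variance
$$\mathbb E\big[\langle O^2\rangle-\langle O\rangle^2\big]\ge e^{c/\epsilon^2}.$$

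The proof is in Appendix F. Averaging measurement outcomes then needs exponentially many shots per sample, even for constant mean squared error. For the univariate sampler of Theorem 1, $\lceil\epsilon^{-2}\rceil$ shots give root mean squared error at most $\epsilon$.

## V. Choice of input distribution

Theorem 4 uses angles that are uniform on the whole circle. We now let the angles be independent with a common law $\mu$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of the covariance matrix of $(\cos X_1,\sin X_1)$. We have $\lambda_2>0$ whenever $\mu$ is supported on at least three points of the circle.

**Theorem 5.**

1. If $\lambda_2>0$, every one-upload sampler with $M=1$ satisfies
$$\operatorname{Var}f(X)\le\frac{\lambda_1}{\lambda_2}\,\mathbb E\big[\langle O^2\rangle-\langle O\rangle^2\big].$$
If also $\|O\|\le1$, its error on the coin is at least $\lambda_2/(2\lambda_1+2\lambda_2)$. For uniform angles this equals $1/4$.
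2. If $\mu$ has a bounded density on the circle, Theorem 1 holds with constants depending on $\mu$.
3. If $\mu$ is uniform on $[-\alpha,\alpha]$ with $0<\alpha\le1/2$, one layer and a Pauli observable generate every distribution on $[-1,1]$ with error at most $C\alpha$. If $\alpha$ may be chosen freely, one layer is universal for every $M$.

The proof is in Appendix F. At unit norm, the threshold is therefore two for every fixed input law with a bounded density on the circle, including Gaussian angles. With a trainable scale in the encoding gates, as in the universal circuits of [2, 4], it drops to one. In that case it is enough to make the rotations weaker.

## VI. Contributions and discussion

Our first result is that generative universality, unlike universal function approximation, needs only a bounded number of uploads per input. Two layers suffice, with Pauli observables and polynomially many qubits. Our second result is the optimal error of read-once samplers, up to a constant factor, for every width and every norm. Together they show that the frequency spectrum does not determine generative expressivity: two parallel uploads and two sequential uploads allow the same frequencies, but only the latter are universal at bounded norm.

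Some questions remain. For two layers and $M=1$, the number of inputs needed lies between $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-6})$, and we have not determined the exponent. We have not optimized the dependence on $M$, and our circuits use more qubits than those of [2]. Finally, these are results on expressivity. The unitary $V_2$ encodes the target and may need exponentially many gates in $M$, and we make no claim about trainability.

## References

[1] J. Romero and A. Aspuru-Guzik, *Variational quantum generators*, arXiv:1901.00848.

[2] A. Barthe, M. Grossi, S. Vallecorsa, J. Tura and V. Dunjko, *Parameterized quantum circuits as universal generative models for continuous multivariate distributions*, arXiv:2402.09848.

[3] K. Shen et al., *Variational quantum generative modeling by sampling expectation values of tunable observables*, arXiv:2412.17039.

[4] A. Pérez-Salinas et al., *One qubit as a universal approximant*, Phys. Rev. A 104, 012405 (2021).

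[5] M. Schuld, R. Sweke and J. J. Meyer, *Effect of data encoding on the expressive power of variational quantum-machine-learning models*, Phys. Rev. A 103, 032430 (2021).

[6] T. Goto, Q. H. Tran and K. Nakajima, *Universal approximation property of quantum machine learning models in quantum-enhanced feature spaces*, Phys. Rev. Lett. 127, 090506 (2021).

[7] S. Chaudhary et al., *Towards a scalable discrete quantum generative adversarial neural network*, arXiv:2209.13993.

[8] S. Jerbi et al., *Quantum machine learning beyond kernel methods*, Nat. Commun. 14, 517 (2023).

[9] U. Tanielian et al., *Learning disconnected manifolds: a no GAN's land*, ICML 2020.

[10] A. Salmona, V. De Bortoli, J. Delon and A. Desolneux, *Can push-forward generative models fit multimodal distributions?*, arXiv:2206.14476.

[11] V. Bužek, R. Derka and S. Massar, *Optimal quantum clocks*, Phys. Rev. Lett. 82, 2207 (1999).

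[12] J. Haah, *Product decomposition of periodic functions in quantum signal processing*, Quantum 3, 190 (2019).

[13] D. Motlagh and N. Wiebe, *Generalized quantum signal processing*, PRX Quantum 5, 020368 (2024).

[14] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, *Reproducibility in learning*, STOC 2022.

[15] K. Qian et al., *Heisenberg-scaling measurement protocol for analytic functions with quantum sensor networks*, Phys. Rev. A 100, 042304 (2019).

[16] M. Capitaine, E. P. Hsu and M. Ledoux, *Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces*, Electron. Commun. Probab. 2, 71 (1997).

[17] A. Zygmund, *Trigonometric Series*, Vol. II, Ch. X.

[18] H. Knothe, *Contributions to the theory of convex bodies*, Michigan Math. J. 4, 39 (1957).

[19] R. P. Boas, *Entire Functions*, Ch. 11.

## Appendix A: From a collective phase to a sampler

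*Proof of Lemma 1.* Put $\gamma_j=\mathbb E[e^{-ig(\xi)/K}\langle a_j|a_{j+1}\rangle]$. By (1), $\operatorname{Re}\gamma_j\ge1-\beta^2/(2K^2)$. Multiplying the $a_j$ by constant phases, which can be absorbed into the $\chi_j$, we may replace each $\gamma_j$ by $|\gamma_j|$. Then $\gamma_j^K\ge1-\beta^2/(2K)$.

Take $\chi_j=\sqrt{2/J}\sin(\pi j/J)$, so that $\chi_0=0$ and $\sum_j\chi_j\chi_{j+1}=\cos(\pi/J)$. Measure the cyclic shift $\sum_j|j\rangle\langle j+1\bmod J|$, and write its eigenvalue as $e^{iQ/K}$ with $|Q|\le\pi K$. With $\Sigma=\sum_kg(\xi_k)$, independence gives
$$\mathbb E\,e^{i(Q-\Sigma)/K}=\sum_{j=0}^{J-2}\chi_j\chi_{j+1}\gamma_j^K\ge1-\frac{\pi^2}{2J^2}-\frac{\beta^2}{2K}.$$
We have $|Q-\Sigma|/K\le\pi+1$, and $1-\cos t\ge ct^2$ on this range. Hence
$$\mathbb E(Q-\Sigma)^2\le C\,(K^2/J^2+K\beta^2).$$

Let $\varphi$ be the characteristic function of $g(\xi)$. It lies in $L^4$ by the Hausdorff–Young inequality. Since $g(\xi)$ is bounded and has a density, $|\varphi(t)|\le e^{-ct^2}$ for $|t|\le1$, and $\sup_{|t|\ge1}|\varphi(t)|<1$. Thus $\int|\varphi|^K\le C/\sqrt K$, and by Fourier inversion the distribution function $P_\Sigma$ of $\Sigma$ is $(C/\sqrt K)$-Lipschitz. Take $u=P_\Sigma(\Sigma)$ and $\hat u=P_\Sigma(Q)$. ∎

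*Proof of Lemma 2.* Let $\hat y\in[-1,1]^M$ be any function of the measurement outcomes. Controlled on the measurement basis, rotate $M$ fresh qubits so that the $m$-th has $Z$-expectation $\hat y_m$. The sampler then outputs the conditional expectation of $\hat y$ given the inputs. By Jensen's inequality, its law is within $\mathbb E\|\hat y-y\|$ of the law of any function $y$ of the inputs.

For $M=1$, extend the quantile function $q$ of $\nu$ with period one. Its variation over a period is at most 4, so
$$\int_0^1|q(\hat u+s)-q(u+s)|\,ds\le4|\hat u-u|.$$
Some fixed $s$ therefore has $\mathbb E|q(\hat u+s)-q(u+s)|\le4\eta$. The variable $q(u+s)$ has law $\nu$, which proves the first claim.

In general, divide the cube into $2^{Mb}$ equal subcubes and move the mass of each to its centre. This costs at most $\sqrt M2^{-b}$. Sample the $Mb$-bit label of a centre one bit at a time: bit $i$ is 1 when $u_i+s_i\bmod1$ is below its conditional probability given the earlier bits. This is exact for any offsets $s_i$.

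Now run the same rule with $\hat u_i$, using independent uniform offsets. Given that the earlier bits agree, the two $i$-th bits differ with probability at most $2\eta$. So for some fixed offsets the labels differ with probability at most $2Mb\,\eta$. The cube has diameter $2\sqrt M$, which gives the second claim. ∎

## Appendix B: Construction of the layered circuits

We recall the following factorization [12, 13], with its proof.

**Lemma 3.** Let $a(x)\in\mathbb C^2$ be a unit vector for every $x$, with entries that are trigonometric polynomials of degree at most $s$. Then there are unitaries $A_l$ such that
$$a(x)=e^{-isx}A_{2s}D(x)\cdots A_1D(x)A_0|0\rangle .$$

*Proof.* Put $z=e^{ix}$, and suppose that $v=\sum_{l=0}^nv_lz^l$ has unit norm for all $x$, with $n\ge1$. The coefficient of $z^n$ in $\|v\|^2$ gives $\langle v_0|v_n\rangle=0$. Choose a unitary $A$ with $A^\dagger v_0\in\mathbb C|0\rangle$ and $A^\dagger v_n\in\mathbb C|1\rangle$. Then $D(x)^{-1}A^\dagger v$ is a unit-norm polynomial of degree at most $n-1$. Iterate, starting from $v=z^sa$. ∎

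If all the $a_j$ have degree at most $s$, the state (2) can therefore be prepared with $2s$ layers. The unitaries $A_l$ are controlled on $j$, while the uploads are not. The factors $e^{-isx_k}$ do not depend on $j$ and form a global phase. Below we take $g=\cos$, for which the density of $g(X_1)$ is $1/(\pi\sqrt{1-t^2})\in L^{4/3}$.

*Proof of Theorem 1.* Set $\theta=K^{-1/3}$, $\lambda=\sqrt\theta$ and $J=\lceil K^{2/3}\rceil$. The vector (3) satisfies
$$\|\tilde a_p(x)\|^2=1+\Big(\lambda+\frac{p^2}{4\lambda}\Big)^2,$$
which does not depend on $x$. Let $a_j$ be its normalization at $p=j/K\le\theta$. It has degree one, so two layers prepare (2).

Differentiate $e^{-ip\cos x}\tilde a_p(x)$ with respect to $p\in[0,\theta]$. The first component of the derivative has modulus $p\cos^2x\le\theta$. The second has modulus at most
$$\lambda+\frac{\theta^2}{4\lambda}+\frac{\theta}{2\lambda}\le\frac74\sqrt\theta .$$
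Normalizing a curve of norm at least one does not increase its speed. Hence (1) holds with $\beta=3\sqrt\theta$, and Lemma 1 gives $\eta\le CK^{-1/6}$.

For $M=1$, Lemma 2 finishes the proof. In general, take $b=\lceil\log_2(2\sqrt M/\epsilon)\rceil$ and $\eta\le\epsilon/(8M^{3/2}b)$. Each of the $Mb$ copies then needs $O(M^9b^6\epsilon^{-6})$ inputs, and all copies share the same two layers. ∎

*Proof of Theorem 2.* Set $s=\lfloor r/2\rfloor$, $\delta=2^{-(s+1)}$ and $J=\lceil K(s+1)/(2e)\rceil$. For $p=j/K\le(s+1)/(2e)$, the polynomial
$$P_j(x)=\sum_{l=0}^s\frac{(ip\cos x)^l}{l!}$$
differs from $e^{ip\cos x}$ by at most $p^{s+1}/(s+1)!\le\delta$. The Fejér–Riesz theorem writes $1-|P_j|^2/(1+\delta)^2$ as $|\tilde P_j|^2$, where $\tilde P_j$ is a trigonometric polynomial of degree at most $s$.

The unit vectors $a_j=(P_j/(1+\delta),\tilde P_j)$ satisfy $\|e^{-ip\cos x}a_j-|0\rangle\|^2\le4\delta$. So (1) holds with $\beta=4K\sqrt\delta$. Since $s+1\ge r/2\ge6\log_2K$, we have $\beta\le4K^{-1/2}2^{-r/8}$. Lemmas 1 and 2 give error $C/(r\sqrt K)$. If $r$ is odd, the spare layer acts on dummy qubits. ∎

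## Appendix C: Proof of Theorem 3

Let $\epsilon$ be the error on the coin. We may assume $\epsilon\le1/10$. Define
$$\Delta=\big||f|-1\big|,\qquad\mathcal A=\{|f|\le1/2\},\qquad F=\max(-1,\min(1,2f)).$$
Then $\mathbb E\Delta\le\epsilon$, $|\mathbb EF|\le2\epsilon$ and $1-F^2\le\mathbf 1_{\mathcal A}\le2\Delta$. In particular $\operatorname{Var}F\ge3/4$.

Write $\mathbb E_k$ for the expectation given $X_1,\dots,X_k$, and put
$$d_k=\mathbb E_kF-\mathbb E_{k-1}F,\qquad\sigma_k^2=\mathbb E_{k-1}d_k^2,\qquad\Lambda_k=\sum_{j\le k}\sigma_j^2 .$$
We have $\sigma_k\le1$ and $\mathbb E\Lambda_K\le1$. If $\kappa\le K$ is a stopping time with $\mathbb P(\kappa<K)\le1/16$, then
$$\mathbb E\Big[F\sum_{k\le\kappa}d_k\Big]=\mathbb E\Big(\sum_{k\le\kappa}d_k\Big)^2\ge\operatorname{Var}F-4\,\mathbb P(\kappa<K)\ge\frac12 .\tag{4}$$

Let $h(x_1,\dots,x_k)$ be bounded with $\mathbb E_{k-1}h=0$. Denote by $I_kh$ the periodic primitive of $-h$ in $x_k$, normalized by $\mathbb E_{k-1}I_kh=0$. Then $|I_kh|\le2\pi\,\mathbb E_{k-1}|h|$, and integration by parts in $x_k$ gives
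$$\mathbb E[Fh]=2\,\mathbb E[\mathbf 1_{\mathcal A}\,\partial_kf\;I_kh].\tag{5}$$

The interpolation formula of M. Riesz [17] provides numbers $c_j,t_j$ with $\sum_j|c_j|=r$ such that $P'(x)=\sum_jc_jP(x+t_j)$ for every trigonometric polynomial $P$ of degree at most $r$. Since $|f|\le1+\Delta$, it follows that
$$\mathbf 1_{\mathcal A}|\partial_kf|(x)\le2r\Delta(x)+\sum_j|c_j|\,\Delta(x+t_je_k).$$
The function $\mathbb E_{k-1}|h|$ does not depend on $x_k$, so (5) yields
$$|\mathbb E[Fh]|\le12\pi r\,\mathbb E\big[\Delta\;\mathbb E_{k-1}|h|\big].\tag{6}$$

Let $\kappa$ be the first $k$ with $\Lambda_k>16$, or $K$ if there is none. By Markov's inequality (4) applies. Moreover $\sum_{k\le\kappa}\sigma_k\le\sqrt{17K}$. Summing (6) with $h=\mathbf 1_{k\le\kappa}d_k$ gives $1/2\le12\pi r\sqrt{17K}\,\epsilon$. ∎

## Appendix D: Proof of the lower bound in Theorem 4

We keep the notation of Appendix C and set $T=\sqrt{1+\log R}$. Replacing $H_k$ by $H_k-r/2$ changes only a global phase, so we assume $\|H_k\|\le r/2$.

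**Step 1: the direction.** Split $d_k=u_k+w_k$, where $u_k$ is $d_k\mathbf 1_{|d_k|\le1/(4T)}$ minus its conditional mean under $\mathbb E_{k-1}$. Both parts have conditional mean zero, and
$$|u_k|\le\frac1{2T},\qquad\mathbb E_{k-1}u_k^2\le\sigma_k^2,\qquad\mathbb E_{k-1}|w_k|\le8T\sigma_k^2 .$$
Put $v_k=I_ku_k$. Then $\mathbb E_{k-1}v_k=0$ and $|v_k|\le\min(2\pi\sigma_k,\pi/T)$.

**Step 2: the state at complex inputs.** For $\zeta=t+is$, define
$$\psi_k(\zeta)=V_ke^{i(x_k+\zeta v_k)H_k}\cdots V_1e^{i(x_1+\zeta v_1)H_1}V_0|0\rangle,\qquad N_k(\zeta)=\|\psi_k(\zeta)\|^2 .$$
The vector $\psi_{k-1}(\zeta)$ depends only on $x_1,\dots,x_{k-1}$, and
$$N_k(\zeta)=\langle\psi_{k-1}(\zeta)|e^{-2sv_kH_k}|\psi_{k-1}(\zeta)\rangle .$$
This is where the read-once assumption is used. Hoeffding's lemma, applied in each eigenspace of $H_k$, gives
$$\mathbb E_{k-1}N_k(\zeta)\le e^{2\pi^2r^2s^2\sigma_k^2}N_{k-1}(\zeta).$$
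For $|s|\le T/r$, we also have $N_k(\zeta)\le e^\pi N_{k-1}(\zeta)$ pointwise.

Let $\Gamma$ be the boundary of the rectangle $|t|\le T$, $|s|\le T/r$. Equip it with the measure $dm=|d\zeta|/|\zeta|^2$, whose mass is at most $2\pi r/T+4/(rT)\le11r$. Then
$$Y_k=\frac1{m(\Gamma)}\int_\Gamma N_k(\zeta)\,e^{-2\pi^2r^2s^2\Lambda_k}\,dm$$
is a nonnegative supermartingale with $Y_0=1$ and $Y_k\le e^\pi Y_{k-1}$.

**Step 3: stopping.** Let $\kappa$ be the first $k$ at which one of
$$\Lambda_k,\qquad\sum_{j\le k}u_j^2,\qquad\Big(\sum_{j\le k}u_j\Big)^2,\qquad Y_k$$
exceeds 64, or $K$ if there is none. By Markov's inequality and the martingale maximal inequalities, each of them ever exceeds 64 with probability at most $1/64$. So (4) applies.

From now on, set $u_k=v_k=w_k=0$ for $k>\kappa$. The event $\{k\le\kappa\}$ depends only on $x_1,\dots,x_{k-1}$, so the conditional means remain zero and $v_k=I_ku_k$ still holds. Allowing for the last increment, we have pointwise
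$$\Lambda_\kappa\le65,\qquad\sum_ku_k^2\le65,\qquad\Big|\sum_ku_k\Big|\le9,\qquad Y_\kappa\le64e^\pi .\tag{7}$$

Let $\phi(\zeta)=f(x+\zeta v(x))$. In (4), we apply (5) to the $u_k$ and (6) to the $w_k$. This gives
$$\frac12\le2\,\mathbb E\big[\mathbf 1_{\mathcal A}|\phi'(0)|\big]+CrT\epsilon .\tag{8}$$

**Step 4: bounds on $\phi$.** The entire function $\phi(\zeta)$ equals $\langle\psi_K(\bar\zeta)|O|\psi_K(\zeta)\rangle$. All gates after step $\kappa$ are unitary, so $|\phi(\zeta)|\le\frac R2\big(N_\kappa(\zeta)+N_\kappa(\bar\zeta)\big)$. With $b=130\pi^2$, (7) gives, for every $x$,
$$\int_\Gamma|\phi(\zeta)|\,e^{-br^2s^2}\,dm\le CrR .\tag{9}$$

For real $|t|\le T$, the map $x\mapsto x+tv(x)$ is triangular, as in [18]. With the earlier coordinates fixed, its $k$-th component is a bi-Lipschitz bijection of the circle, with derivative $1-tu_k\in[1/2,3/2]$. Changing variables in the order $x_K,\dots,x_1$ shows that
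$$\mathbb E\Big[\Delta(X+tv)\prod_k(1-tu_k)\Big]=\mathbb E\Delta .$$
We have $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, so by (7) the product is at least $e^{-9|t|-65t^2}$. With $a=66$, we conclude that
$$\mathbb E\,\Delta(X+tv)\le Ce^{at^2}\epsilon\qquad(|t|\le T).\tag{10}$$

**Step 5: interpolation.** Let $\omega$ be the least multiple of $\pi/T$ that is at least $(a+b+1)rT$. Then $\omega\le CrT$. We integrate
$$\frac{\phi(\zeta)\,e^{-a\zeta^2}}{\zeta^2\cos\omega\zeta}$$
around $\Gamma$. The residue at zero is $\phi'(0)$. The other poles are $t_j=(j+\frac12)\pi/\omega$, with residues of modulus $|\phi(t_j)|e^{-at_j^2}/(\omega t_j^2)$. Note that $\sum_{j\in\mathbb Z}1/(\omega t_j^2)=\omega$.

On the vertical sides of $\Gamma$ we have $|\cos\omega\zeta|=\cosh\omega s$. On the horizontal sides we have $|\cos\omega\zeta|\ge\sinh(\omega T/r)$. In both cases $|\cos\omega\zeta|\ge e^{\omega|s|}/4$. Since $r|s|\le T$, we also have $\omega|s|\ge(a+b+1)r^2s^2$. Hence, on $\Gamma$,
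$$\Big|\frac{e^{-a\zeta^2}}{\cos\omega\zeta}\Big|\le4e^{-at^2-r^2s^2}e^{-br^2s^2}\le4e^{-T^2}e^{-br^2s^2}.$$
By (9), the contour integral is at most $CrRe^{-T^2}\le Cr$ in modulus. The residue theorem now gives
$$|\phi'(0)|\le Cr+\sum_{|t_j|<T}\frac{e^{-at_j^2}}{\omega t_j^2}\big(1+\Delta(x+t_jv)\big).$$
Multiply by $\mathbf 1_{\mathcal A}$ and take expectations, using $\mathbb P(\mathcal A)\le2\epsilon$ and (10). This yields $\mathbb E[\mathbf 1_{\mathcal A}|\phi'(0)|]\le CrT\epsilon$. By (8), $\epsilon\ge c/(rT)$. ∎

## Appendix E: Construction of optimal read-once circuits

For each $k$, prepare $\sum_{j=0}^r\chi_je^{ijx_k}|j\rangle$ with $\chi_j\propto\sin\frac{\pi(j+1)}{r+2}$. This circuit is read-once of width $r$. Consider the phase measurement $|e_y\rangle\langle e_y|\,dy/2\pi$, where $e_y=\sum_je^{ijy}|j\rangle$ [11]. Its outcome $y_k$ is marginally uniform, and
$$\mathbb E[\cos y_k\mid X_k]=\rho\cos X_k,\qquad\rho=\sum_j\chi_j\chi_{j+1}=\cos\frac\pi{r+2}.$$

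Put $G=\sqrt{2/K}\sum_k\cos X_k$ and $\hat G=\rho^{-1}\sqrt{2/K}\sum_k\cos y_k$. Given $X$, the difference $\hat G-G$ is a sum of independent centred terms of size $O(K^{-1/2})$. By the law of large numbers, its conditional variance tends to $\sigma^2=\rho^{-2}-1\le C/r^2$.

Let $\Phi$ be bounded with three bounded derivatives, and let $O$ be the integral of $\Phi(\hat G)$ against the product measurement. Then $\|O\|\le\|\Phi\|_\infty$ and $f(X)=\mathbb E[\Phi(\hat G)\mid X]$. Write $\gamma_\sigma$ for the centred Gaussian density of variance $\sigma^2$. Lindeberg's replacement argument gives $\mathbb E|f(X)-(\Phi*\gamma_\sigma)(G)|\to0$ as $K\to\infty$. By the central limit theorem, the output law therefore converges in $W_1$ to that of $(\Phi*\gamma_\sigma)(\mathcal N)$, with $\mathcal N$ standard normal.

It remains to choose $\Phi$. Let $q:\mathbb R\to[-1,1]$ be nondecreasing with $q(\mathcal N)\sim\nu$. Then $\mathbb E|q(\mathcal N+t)-q(\mathcal N)|\le|t|$. Fix a Schwartz probability density $h$ whose Fourier transform is supported in $[-1,1]$, and let $q_\omega$ be the convolution of $q$ with $\omega h(\omega\,\cdot)$. It satisfies $\mathbb E|q_\omega(\mathcal N)-q(\mathcal N)|\le C/\omega$.

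If $R<e$, take $\Phi=q_{1/\sigma}$. The norm is at most one and the limiting error is $O(\sigma)$.

If $R\ge e$, take $\omega=\sqrt{2\log R}/\sigma$ and
$$\Phi=\sum_{n\ge0}\frac{(-\sigma^2/2)^n}{n!}\,q_\omega^{(2n)} .$$
The function $q_\omega$ is bounded by one and has spectrum in $[-\omega,\omega]$, so Bernstein's inequality [19] gives $\|q_\omega^{(n)}\|_\infty\le\omega^n$. Thus $\Phi$ has bounded derivatives and $\|\Phi\|_\infty\le e^{\sigma^2\omega^2/2}=R$. Fourier transformation shows that $\Phi*\gamma_\sigma=q_\omega$. The limiting error is at most $C/\omega\le C/(r\sqrt{\log R})$.

In both cases, a sufficiently large finite $K$ proves part 2 of Theorem 4. ∎

## Appendix F: Proofs of Theorem 5 and Corollary 2

*Part 1.* Write the $k$-th upload as $D_k=P+zP^\perp$, where $z=e^{ix_k}$ and $P$ is a projector. Let $\psi_k=V_kD_k\psi_{k-1}$ be the state after step $k$. Define fixed observables backwards by
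$$O_K=O,\qquad O_{k-1}=\mathbb E\big[D_k^\dagger V_k^\dagger O_kV_kD_k\big].$$
Then $f_k:=\mathbb E_kf=\langle\psi_k|O_k|\psi_k\rangle$. With $L=PV_k^\dagger O_kV_kP^\perp$ and $w=z-\mathbb Ez$, we have
$$D_k^\dagger V_k^\dagger O_kV_kD_k-O_{k-1}=wL+\bar wL^\dagger .$$

Abbreviate $\psi=\psi_{k-1}$ and $\delta=\langle\psi|L|\psi\rangle$. The ranges of $L$ and $L^\dagger$ are orthogonal, so
$$\mathbb E_{k-1}\|O_k\psi_k\|^2-\|O_{k-1}\psi\|^2=(\lambda_1+\lambda_2)\big(\|L\psi\|^2+\|L^\dagger\psi\|^2\big).$$
Also $2|\delta|\le\|P\psi\|\|L\psi\|+\|P^\perp\psi\|\|L^\dagger\psi\|$. By Cauchy–Schwarz,
$$\mathbb E_{k-1}(f_k-f_{k-1})^2\le4\lambda_1|\delta|^2\le\lambda_1\big(\|L\psi\|^2+\|L^\dagger\psi\|^2\big).$$
Sum over $k$ and use $\|O_0\psi_0\|\ge|\mathbb Ef|$. This gives
$$\operatorname{Var}f\le\frac{\lambda_1}{\lambda_1+\lambda_2}\Big(\mathbb E\langle O^2\rangle-(\mathbb Ef)^2\Big),\tag{11}$$
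which rearranges to the stated inequality. If the error on the coin is $\epsilon\le1$, then $\operatorname{Var}f\ge(1-\epsilon)^2-\epsilon^2=1-2\epsilon$. For $\|O\|\le1$, comparison with (11) gives the bound on $\epsilon$.

*Part 2.* The estimate (1) for the vectors (3) was proven pointwise in $x$. The density of $\cos X_1$ is at most $C_\mu(1-t^2)^{-1/2}$, which lies in $L^{4/3}$. The proof of Theorem 1 therefore applies unchanged.

*Part 3.* Write the angle as $\alpha\xi$ with $\xi$ uniform on $[-1,1]$. Take $g(\xi)=\xi$ and $y=\alpha\xi/2$. Conjugating one upload by a unitary depending on $\tau\in[0,\alpha]$ prepares
$$a=(\cos y+i\tau\sin y)\,|0\rangle+i\sqrt{1-\tau^2}\,\sin y\,|1\rangle,$$
up to a phase independent of $\tau$. The components of $e^{i\tau y}\partial_\tau(e^{-i\tau y}a)$ are
$$i(\sin y-y\cos y)+\tau y\sin y\qquad\text{and}\qquad\Big(y\sqrt{1-\tau^2}-\frac{i\tau}{\sqrt{1-\tau^2}}\Big)\sin y .$$
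Both are $O(\alpha^2)$.

Take $K=\lceil\alpha^{-6}\rceil$ and $J=\lceil K\alpha^2/2\rceil$. Let $a_j$ correspond to $\tau=2j/(\alpha K)$, so that $\tau y=j\xi/K$. Then (1) holds with $\beta=O(\alpha)$, and $\sqrt K/J\le2\alpha$. Lemma 1 gives $\eta=O(\alpha)$, and Lemma 2 gives both claims. ∎

*Proof of Corollary 2.* Let $m_2=\mathbb E\langle O^2\rangle$ and $R=\max(1,m_2/\epsilon)$. Setting to zero the eigenvalues of $O$ outside $[-R,R]$ changes $f$ by at most $m_2/R\le\epsilon$ in $L^1$. The truncated sampler has error at most $2\epsilon$, so Theorem 4 gives $1+\log R\ge c/\epsilon^2$. For small $\epsilon$, it follows that $m_2\ge\epsilon\,e^{c/\epsilon^2-1}$.

For uniform angles $\lambda_1=\lambda_2$, and (11) shows that the mean single-shot variance is at least $(m_2-\epsilon^2)/2$. Decreasing $c$ gives the claim. ∎
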